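# Gray Code Intervals with Small Facet Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex hull of an interval of the lexicographic order on $\{0,1\}^n$ has a linear description with coefficients $0,\pm1$. Angulo gave such descriptions for the prefixes and suffixes of the binary reflected Gray code. We show that other intervals of the reflected code require coefficients as large as the $\lfloor n/2\rfloor$-th Fibonacci number, and that a different Gray code avoids this growth. We construct a cyclic Gray code in which every interval has an explicit description with at most $2n^3$ inequalities and integer coefficients of absolute value at most $6n$. As in the two classical orders, every prefix of the new code is a knapsack set. Among Gray codes with this property, the coefficient bound is optimal up to a constant factor: each of them has an interval that requires a coefficient of at least $(n-5)/3$.

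Keywords: integer programming, 0/1-polytopes, Gray codes, facet coefficients

MSC: 90C10, 90C57, 52B12

## 1 Introduction

The lexicographic order on $\{0,1\}^n$ has a very simple polyhedral theory. Its prefixes are knapsack sets whose convex hulls are given by bounds and minimal cover inequalities [11, 8]. The hull of an interval is the intersection of a prefix hull and a suffix hull [13, 10]. Hence coefficients $0,\pm1$ suffice for every interval.

A *Gray code* is an ordering of $\{0,1\}^n$ in which each step changes one coordinate; see [14] for a survey. Angulo [1] recently studied the interval hulls of the binary reflected Gray code (BRGC). He obtained a recursive description, a polynomial-time separation algorithm, and closed forms with coefficients $0,\pm1$ for prefixes and suffixes, and he asked for further nonrecursive descriptions. We ask how close any Gray code can come to the lexicographic order, measured by the size of the coefficients that its intervals need.

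For an ordering $\Gamma=(v_0,\dots,v_{2^n-1})$ of $\{0,1\}^n$, put
$$P_\Gamma[a,b]:=\operatorname{conv}\{v_a,\dots,v_b\}.$$
Let $\kappa(\Gamma)$ be the least $K$ such that every $P_\Gamma[a,b]$ is described by finitely many inequalities $c^\top x\le\beta$ with $c\in\mathbb Z^n$ and $\|c\|_\infty\le K$. No auxiliary variables are allowed. A *knapsack set* is a set $\{x\in\{0,1\}^n:c^\top x\le\beta\}$, where the entries of $c$ may have any sign.

The lexicographic order has $\kappa=1$. We prove that $\kappa$ grows exponentially for the BRGC. Our main result is a cyclic Gray code $\Gamma_n$ with $\kappa(\Gamma_n)\le 6n$, together with an explicit description of each of its intervals by at most $2n^3$ inequalities. Its prefixes are knapsack sets, as are those of the BRGC. We also prove a lower bound for all Gray codes with this property, so that
$$\frac{n-5}{3}\ \le\ \min\{\kappa(\Gamma):\Gamma\text{ is a Gray code whose prefixes are knapsack sets}\}\ \le\ 6n .$$
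Without the knapsack assumption, we obtain $\kappa(\Gamma)\ge d^{1/3}/6$ whenever a subpath that avoids both ends of the Gray code $\Gamma$ fills a $d$-dimensional face of the cube. We do not prove a lower bound for arbitrary Gray codes.

The closest earlier work is [1]. Joining Gray codes on opposite facets is a classical construction [7], and Lyu, Hicks and Huchette [12] use alternatives to the BRGC in formulations for piecewise linear relaxations. Our intervals are unions of two lexicographic pieces in parallel hyperplanes. Such unions have compact extended formulations [2], but in the original space the hull of two polytopes in parallel hyperplanes can have exponentially more facets than its parts [4]. Qu and Lee [15] study large facet normals for a different family, the Minkowski sums of staircase simplices.

Section 2 characterizes Gray codes with knapsack prefixes, represents their intervals by two lists of literals, and treats the BRGC. Section 3 constructs $\Gamma_n$ and describes its intervals. Section 4 proves the lower bounds, and Section 5 lists open questions.

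## 2 Polyhedral properties

We write $e^j$ for a unit vector, $\chi(J)$ for the indicator vector of $J$, and $\oplus$ for addition modulo 2. We put $w(J):=\sum_{j\in J}w_j$. A *literal* is one of the functions $x_j$ and $1-x_j$. It is *true* where it equals one.

### 2.1 Tree orders

An ordering of the vertices of a face $F$ of the cube is a *tree order* if $F$ is a point, or if it lists one facet of $F$ and then the opposite facet, each in a tree order. The faces that arise recursively are the *nodes*, and the two facets are the first and second *children* of $F$. A node *splits* on the coordinate that separates its children. It splits *upward* if this coordinate is $0$ on the first child, and *downward* otherwise. The lexicographic order and the BRGC are tree orders.

Let $v$ be a vertex of a node $F$, and let $S$ consist of the vertices of $F$ up to and including $v$. The *list* of $S$ is obtained by descending from $F$ to $v$. At each node we record the literal of the split coordinate that is true on the first child. We mark it as a *toll* if $v$ lies in the first child, and as an *exit* otherwise. For the vertices of $F$ from $v$ onward, the list is defined with "first" replaced by "second".

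A *route* of a list is either an exit together with all earlier tolls, or the set of all tolls. Routes are ordered by their exits, with the set of all tolls last. The next lemma restates the block decomposition of [8] in the form of a decision list [16].

**Lemma 2.1** (Routes). *A vertex $x$ of $F$ belongs to $S$ if and only if all literals of some route are true at $x$.*

*Proof.* At $v$, the tolls are true and the exits are false. A vertex $x\ne v$ belongs to $S$ exactly when the first literal on which it differs from $v$ is an exit. Thus $x\notin S$ exactly when some false toll is not preceded by a true exit. This is equivalent to every route containing a false literal. $\square$

**Proposition 2.2** (Knapsack prefixes). *A Gray code is a tree order if and only if all its prefixes are knapsack sets.*

*Proof.* In a tree order, let $\ell_1,\dots,\ell_n$ be the list of the prefix ending at $v$. This prefix is defined by $\sum_i2^{n-i}\ell_i(x)\ge\sum_i2^{n-i}\ell_i(v)$.

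For the converse we use induction on $n$, the case $n=1$ being trivial. Let $j$ be the coordinate whose first change occurs last, say in the step from $v_t$ to $v_{t+1}$. After complementing coordinates, we have $v_t=0$ and $v_{t+1}=e^j$, and $S:=\{v_0,\dots,v_t\}$ lies in the facet $x_j=0$.

For $i\ne j$, the prefix $S\cup\{e^j\}$ contains $e^j$ but not $e^j+e^i$. Its knapsack inequality therefore has a positive coefficient on each such $x_i$, so $S$ is closed under decreasing coordinates. Coordinate $i$ changes within $S$, and hence $e^i\in S$.

The prefix $S\setminus\{0\}$ contains these $e^i$ but not $0$, so its inequality has negative coefficients on all $x_i$ with $i\ne j$. It follows that $S$ contains every vertex with $x_j=0$. The prefixes of either half of the code are intersections of knapsack sets with a facet, and induction applies. $\square$

The first part of the proof shows that each prefix of a tree order is a lexicographic prefix up to a symmetry of the cube. By [11, 8], its hull is described by bounds and at most $n$ inequalities with coefficients $0,\pm1$. The same holds for suffixes.

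### 2.2 Intervals

Fix a tree order and $a<b$. Let $F$ be the smallest node containing $v_a$ and $v_b$, with children $F_0\ni v_a$ and $F_1\ni v_b$. Let $z$ be the literal that is false on $F_0$ and true on $F_1$. Let $L_i$ be the list of the part of the interval in $F_i$.

Both lists involve the same $m:=\dim F-1$ coordinates. A literal is *common* if it occurs in both lists. A coordinate gives a common literal exactly when its two nodes, one on each descent, split in opposite directions.

Given weights $w\ge0$ on the $2m$ literals of these coordinates, let $d_i(w)$ be the minimum weight of a route of $L_i$. Consider the inequality
$$\sum_\ell w_\ell\,\ell(x)\ \ge\ (1-z)\,d_0(w)+z\,d_1(w). \tag{1}$$
Call $w\ne0$ *rigid* if the following holds. Whenever a real vector $\delta$ has $\operatorname{supp}\delta\subseteq\operatorname{supp}w$ and, for each $i$, gives the same weight to all $w$-minimum routes of $L_i$, then $\delta$ is a multiple of $w$.

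**Lemma 2.3** (Rigid weights suffice). *Inequality (1) is valid for $P_\Gamma[a,b]$ for every $w\ge0$. A point of $F$ belongs to $P_\Gamma[a,b]$ if it satisfies (1) for every rigid $w$.*

*Proof.* Validity follows from Lemma 2.1. On $F$, any valid inequality can be written as $\sum_\ell w_\ell\ell(x)\ge(1-z)\beta_0+z\beta_1$, where $w\ge0$ and no two complementary literals both have positive weight. For each route of $L_i$, some vertex of $F_i$ makes the route true and all other literals of positive weight false. Hence $\beta_i\le d_i(w)$, and the inequality is implied by (1).

Fix one route in each list. The vectors $w\ge0$ for which both routes are minimum form a pointed polyhedral cone, on which (1) depends linearly on $w$. These cones cover the orthant, so their extreme rays suffice. If $w$ spans an extreme ray and $\delta$ is as in the definition of rigidity, then $w\pm\varepsilon\delta$ lies in the cone for small $\varepsilon>0$. Thus $\delta$ is a multiple of $w$. $\square$

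### 2.3 The reflected code

In the BRGC $G_n$, the index with binary digits $t_1,\dots,t_n$, most significant first, has the vertex $x_j=t_{j-1}\oplus t_j$, where $t_0:=0$. On the descent to this vertex, the $j$-th node splits on $j$, and it splits upward exactly when $t_{j-1}=0$. Let $\Phi_1=\Phi_2=1,\ \Phi_3=2,\dots$ be the Fibonacci numbers.

**Theorem 2.4** (Exponential coefficients). *For $n\ge4$, we have $\kappa(G_n)\ge\Phi_{\lfloor n/2\rfloor}$.*

*Proof.* The first half of $G_n$ is a copy of $G_{n-1}$, so we may assume $n=2r+2$. Define the binary digits of $a$ and $b$ by
$$(a_1,b_1)=(0,1),\qquad a_{2i}=b_{2i}=i\bmod2\quad(1\le i\le r),\qquad (a_j,b_j)=(1,0)\ \text{ for all other }j.$$
Then $z=x_1$, and the literals of the odd coordinates $j\ge3$ are tolls. The even coordinates give the common literals $y_1=x_2$ and $y_i=1-x_{2i}$ for $2\le i\le r+1$. For $i\le r$, the literal $y_i$ is an exit of $L_{i\bmod2}$ and a toll of the other list. The literal $y_{r+1}$ is a toll of both.

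Give $y_i$ a real weight $w_i$, and give all other literals weight zero. All routes within each list have equal weight if and only if
$$w_i=w_{r+1}+\sum_{i<k\le r,\ k-i\text{ odd}}w_k\qquad(1\le i\le r). \tag{2}$$
These equations say that $w_r=w_{r+1}$ and $w_i=w_{i+1}+w_{i+2}$ for $i<r$. Their solutions are $w_i=\Phi_{r+2-i}\,w_{r+1}$.

Take $w_{r+1}=1$, and let $H$ be the face exposed by (1). For each route of either list, $H$ contains a vertex in the corresponding child at which the true $y_i$ are exactly those of the route. Since $\{y_1\}$ is a route of $L_1$, the interval contains all vertices with $x_1=x_2=1$. Among them, exactly those with $y_2=\dots=y_{r+1}=0$ lie in $H$. Thus $H$ is a nonempty proper face, and every description has an inequality with a nonzero normal $c$ that is tight on $H$.

The vertices just mentioned show that $c_j=0$ for odd $j\ge3$. Comparing the vertices of the routes shows that the coefficients of the $y_i$ in $c^\top x$ satisfy (2). They are not all zero, because $c\neq0$ and $H$ meets both $x_1=0$ and $x_1=1$. Hence $|c_2|=\Phi_{r+1}|c_n|$ with $c_n\ne0$. $\square$

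For $n=6$, the proof uses the interval $[27,48]$ and the inequality $x_1+2x_2-x_4-x_6\ge1$.

**Remark 2.5** (Chvátal rank). Example 2.3 of [1] shows that intersecting a prefix hull and a suffix hull of the BRGC may create fractional points. This intersection has coefficients $0,\pm1$, and one Chvátal–Gomory round multiplies the largest coefficient by at most $n$ [3, Lemma 5]. By Theorem 2.4, its Chvátal rank can therefore be $\Omega(n/\log n)$.

## 3 A Gray code with linear coefficients

The growth in Theorem 2.4 comes from many common literals appearing in the same order in both lists. We prevent this by letting upward nodes take their coordinates from the beginning of $1,\dots,n$, and downward nodes from the end.

### 3.1 The code

Suppose that $s$ and $s'$ are vertices of a face, at odd Hamming distance, with $s_j\ne s'_j$. Then the face has a tree Gray code from $s$ to $s'$ that splits on $j$. This is clear for an edge. Otherwise, choose another free coordinate $i$. By induction, join $s$ to $s\oplus e^i$ in one facet, and $s\oplus e^i\oplus e^j$ to $s'$ in the other.

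For $n\ge2$ we define $\Gamma_n$ from the top down. A node is given with its first vertex $s$, its last vertex $s'$, and a split coordinate $j$ with $s_j\ne s'_j$. Let $D$ be the set of its other free coordinates. We maintain the invariant that $s$ and $s'$ restrict on $D$ to unit vectors $e^\alpha$ and $e^\omega$. The root has $s=e^2$, $s'=e^1+e^2$ and $j=1$.

If $|D|\le3$, complete the node by the preceding construction, always choosing the smallest eligible coordinate. This is possible because $s$ and $s'$ are at distance one or three. If $|D|\ge4$, put
$$p:=\min(D\setminus\{\alpha\}),\qquad p':=\max(D\setminus\{\omega\}),$$
so that $p<p'$. In the coordinates $D$:

1. The first child runs from $e^\alpha$ to $e^p+e^{p'}$ and splits on $p$.
2. The second child runs from $e^p+e^{p'}$ to $e^\omega$ and splits on $p'$.

The children satisfy the invariant with the pairs $(\alpha,p')$ and $(p,\omega)$, and the step between them changes only coordinate $j$. Thus $\Gamma_n$ is a tree Gray code. It is cyclic because its two ends are adjacent.

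**Lemma 3.1** (Opposite splits). *If two nodes of $\Gamma_n$ split on the same coordinate in opposite directions, they have at most two other free coordinates in common.*

*Proof.* We may assume that both nodes have dimension at least four. The upward node is then the root or arises from rule 1, so at most one of its free coordinates is smaller than the split coordinate. The downward node arises from rule 2, so at most one of its free coordinates is larger. $\square$

### 3.2 The system

Fix an interval of $\Gamma_n$ with $a<b$, and use the notation of Section 2.2. A literal *follows* a common literal $q$ if it comes after $q$ in both lists. By Lemma 3.1,
$$\text{every common literal has at most two followers.} \tag{3}$$
This is the only property of $\Gamma_n$, beyond being a tree order, that we use below.

A *truncation* replaces each $L_i$ by an initial segment $L'_i$. At most one of the two segments may be empty. The last literal $k_i$ of a nonempty $L'_i$ is declared a toll. For the rest of this section, exits and tolls are those of the truncated lists, while routes and $d_i$ refer to the original lists.

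Let $N$ be the set of literals that are a toll in at least one truncated list. For an exit $q$ of $L'_i$, let $T_i(q)$ be the set of tolls of $L'_i$ after $q$. A literal $q$ is *mixed* if it is an exit of one list $L'_i$ and a toll of the other. In that case we write $T(q):=T_i(q)$.

Two mixed literals $q,q'$ *cross* if $q'\in T(q)$ and $q\in T(q')$. For example, $k_0$ and $k_1$ cross if both are mixed. The truncation is *admissible* if no other pair crosses. A *relay* is a mixed literal that crosses no other literal. By these definitions,
$$\text{if $q$ is a relay, every mixed literal in $T(q)$ follows $q$.} \tag{4}$$
Let $U$ be the set of those $k_i$ that are not relays. This set is nonempty.

For $u\in\mathbb R^N$, define $\hat u\in\mathbb R^N$ by
$$\hat u_q:=\begin{cases}u_q+\hat u(T(q)),&q\text{ is a relay},\\ u_q,&\text{otherwise.}\end{cases}$$
By (4), the recursion is acyclic, so $u\mapsto\hat u$ is a linear bijection. The coefficient of $u_\ell$ in $\hat u_q$ is the number of *chains* $q=q_0,q_1,\dots,q_r=\ell$, with $r\ge0$, in which $q_0,\dots,q_{r-1}$ are relays and $q_{t+1}\in T(q_t)$ for each $t<r$.

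Each admissible truncation and each $f\in N$ determine a *candidate* $w$ as follows.

1. On $N$, set $w:=\hat u$, where $u:=\chi(U\cup\{f\})$.
2. For an exit $q\notin N$, let $w_q$ be the maximum of $w(T_i(q))$ over the truncated lists containing $q$.
3. Give all other literals weight zero.

The candidate is *retained* if $d_i(w)$ equals the total weight of the tolls of $L'_i$, for $i=0,1$. The system $\mathcal C[a,b]$ consists of the $2n$ bounds defining $F$ and the inequalities (1) for the retained candidates. The system $\mathcal C[a,a]$ consists of the $2n$ bounds defining $v_a$.

**Proposition 3.2** (Size). *The system $\mathcal C[a,b]$ has at most $2n^3$ inequalities. The coefficients of the variables are integers of absolute value at most $6n$.*

*Proof.* There are at most $(m+1)^2$ truncations and at most $2m$ choices of $f$ for each. Since $m\le n-1$, the number of inequalities is at most $2n^2(n-1)+2n\le2n^3$.

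We claim that there are at most two chains from a relay $q$ to any literal $\ell\ne q$. By (4), the interior terms of such a chain are relays following $q$, and the set of these terms determines the chain. By (3), at most two chains have even length and at most two have odd length.

Suppose that both parities occur. The steps of a chain alternate between the two lists, so $\ell$ is a toll after $q$ in both. Then $\ell$ is a follower of $q$ that is not a relay. At most one relay follows $q$, and again there are at most two chains.

Since $|U\cup\{f\}|\le3$, every literal in $N$ has weight at most $6$. For a retained candidate, all weights and both numbers $d_i(w)$ are therefore integers in $[0,6m]$. Each coefficient in (1) is a difference of two of these numbers. $\square$

### 3.3 Normalization lemmas

We now show that the candidates account for all relevant rigid vectors. Throughout this subsection, $w$ is rigid and $d_0(w)+d_1(w)>0$. Given a truncation, call an exit $q$ *tight in $L'_i$* if $w_q=w(T_i(q))$.

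**Lemma 3.3** (Truncation). *There is an admissible truncation with the following properties.*

- (i) *The tolls of $L'_i$ have total weight $d_i(w)$, and $w_{k_i}>0$ if $L'_i$ is nonempty.*
- (ii) *Every exit $q$ of $L'_i$ satisfies $w_q\ge w(T_i(q))>0$.*
- (iii) *If $\operatorname{supp}\delta\subseteq\operatorname{supp}w$, and $\delta_q=\delta(T_i(q))$ whenever $q$ is tight in $L'_i$, then $\delta$ is a multiple of $w$.*
- (iv) *The vector $w$ vanishes outside the truncated lists, and every exit outside $N$ is tight in at least one list.*

*Proof.* If $d_i(w)=0$, let $L'_i$ be empty. Otherwise, let $R_i$ be the last minimum route of $L_i$, and truncate at the last literal of $R_i$ that has positive weight. This gives (i).

The route of an exit $q$ of $L'_i$ has weight $d_i(w)+w_q-w(T_i(q))$, and $k_i\in T_i(q)$. This gives (ii), and shows that this route is minimum exactly when $q$ is tight. By the choice of $R_i$, every other minimum route has the same literals of positive weight as $R_i$. If $d_i(w)=0$, the minimum routes have no such literals. Hence (iii) follows from rigidity.

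If (iv) failed at some literal, the unit vector of that literal would satisfy the hypothesis of (iii). This is impossible, because $w$ is also positive at some $k_i$.

Finally, suppose that an exit $q$ of $L'_0$ crosses an exit $q'$ of $L'_1$. Then
$$w_q\ge w(T(q))\ge w_{q'}\ge w(T(q'))\ge w_q .$$
Equality holds throughout. Thus $q'$ is the only literal of positive weight in $T(q)$, and $q$ is the only one in $T(q')$. It follows that $q'=k_0$ and $q=k_1$. $\square$

Fix this truncation, and define $u$ by $\hat u=w|_N$. By (i) and (ii), we have $u\ge0$ and $U\subseteq\operatorname{supp}u$.

A *tie* is a literal $h$ that is a tight exit in both lists. Let $A(h)$ and $B(h)$ be the sets of literals of positive weight in $T_0(h)$ and $T_1(h)$. Then $w(A(h))=w(B(h))=w_h$. The tie is *proper* if every mixed literal in $A(h)\cup B(h)$ follows $h$.

**Lemma 3.4** (Reduced equations). *Let $u'\in\mathbb R^N$ satisfy $\operatorname{supp}u'\subseteq\operatorname{supp}u$ and*
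$$\hat u'(A(h))=\hat u'(B(h))\qquad\text{for every proper tie }h. \tag{5}$$
*If $k_0$ and $k_1$ cross, assume also that $u'_{k_0}=u'_{k_1}$. Then $u'$ is a multiple of $u$.*

*Proof.* Put $\delta:=\hat u'$ on $N$. The map $u\mapsto\hat u$ has nonnegative coefficients, so $\operatorname{supp}\delta\subseteq\operatorname{supp}w$.

Every tight mixed literal $q$ satisfies $\delta_q=\delta(T(q))$. For a relay, this holds because tightness means $u_q=0$. For the crossing pair, it is the equation $u'_{k_0}=u'_{k_1}$, by the last paragraph of the preceding proof.

Now let $h$ be a tie that is not proper. By symmetry, assume that a mixed literal $q\in A(h)$ precedes $h$ in $L'_1$. Then
$$w_q\ge w(T(q))\ge w(B(h))=w(A(h))\ge w_q .$$
Hence $q$ is tight, $A(h)=\{q\}$, and $B(h)$ is the set of literals of positive weight in $T(q)$. This gives $\delta(A(h))=\delta_q=\delta(B(h))$.

Thus $\delta(T_0(h))=\delta(T_1(h))$ for every tie. Extend $\delta$ to each exit $q\notin N$ by $\delta_q:=\delta(T_i(q))$, using any list in which $q$ is tight, and by zero to the remaining literals. Lemma 3.3(iii) now applies. $\square$

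**Lemma 3.5** (Normalization). *The vector $u$ is a positive multiple of $\chi(U\cup\{f\})$ for some $f\in N$.*

*Proof.* If $\chi(U)$ satisfies (5), the claim follows from Lemma 3.4, with $f\in U$. We may therefore assume that a proper tie exists. Choose one, $h$, of maximum weight, and put $A:=A(h)$ and $B:=B(h)$.

Let $X$ consist of $A\cap B$ and the mixed literals in $A\cup B$. All members of $X$ follow $h$. For each $i$, the sets $T_i(\cdot)$ are nested. Hence a proper tie of weight $w_h$ gives the same equation as $h$, and a proper tie of smaller weight is a follower of $h$ outside $X$.

Suppose that $X=\emptyset$, or that $k_0$ and $k_1$ cross. In the latter case $X=\{k_0,k_1\}$ by (3). In both cases, $A$ and $B$ are disjoint and contain no relay. Then $U=\{k_0,k_1\}$, and $\chi(U)$ makes both sides of every equation in (5) equal to one. So we may assume that $X\ne\emptyset$ and that no pair crosses. By Lemma 3.4, $u$ spans the solution space of (5) in the variables indexed by $\operatorname{supp}u$.

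*Case 1: all proper ties have weight $w_h$.* Then (5) is a single equation. The coefficient of $u'_\ell$ is the number of chains to $\ell$ that start in $A$, minus the number that start in $B$. Since $h$ is proper, these chains alternate between $A$ and $B$. We show that the coefficient lies in $\{0,\pm1\}$.

- If $\ell\notin A\cup B$, there are no such chains.
- If $\ell\in A\cap B$, the chain of length zero is counted on both sides. By (3), at most one relay lies in $A\cup B$, so there is at most one other chain.
- If $\ell\in A\setminus B$, let $n_r$ be the number of chains of length $r$. At most two relays lie in $A\cup B$, so the coefficient is $1-n_1+n_2$, with $n_1\le2$ and $n_2\le1$. If $n_2=1$, then each of $A$ and $B$ contains one relay, and $n_1=1$. The case $\ell\in B\setminus A$ is symmetric.

The solution space is spanned by a positive vector. So either there is one variable, or there are two variables with coefficients $1$ and $-1$. In both cases $u$ is constant on its support, which contains $U$ and has at most two elements.

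*Case 2: some proper tie $h'$ has smaller weight.* By (3), this tie is unique and $X=\{q\}$ is a singleton. With $A':=A(h')$ and $B':=B(h')$, system (5) is equivalent to
$$\hat u'(A')=\hat u'(B'),\qquad \hat u'(A\setminus A')=\hat u'(B\setminus B'). \tag{6}$$

Written in terms of $u'$, each variable occurs at most once on the left sides and at most once on the right sides. This is clear if $q\in A\cap B$. Otherwise $A\cap B=\emptyset$ and $q$ is a relay, say in $B$. Expanding $\hat u'_q$ then adds only variables from $A$ to a right side, each once.

Every column of the matrix of (6) thus has at most one entry $1$ and at most one entry $-1$, so the matrix is totally unimodular. By Cramer's rule, $u$ is constant on its support, which has at most three elements. This proves the claim if $|U|=2$.

If $|U|=1$, then up to symmetry $U=\{k_0\}$ and $q=k_1$, where either $k_1=k_0$, or $k_1$ is a relay with $k_0\in T(k_1)$. Since $k_0\in A'$ and $k_1\in B'$, the variable $u'_{k_0}$ occurs on both sides of the first equation and nowhere else. Hence $\chi(U)$ satisfies (5), and the claim follows. $\square$

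### 3.4 Exactness

**Theorem 3.6** (Exact description). *For $n\ge2$ and $0\le a\le b\le2^n-1$, the system $\mathcal C[a,b]$ describes $P_{\Gamma_n}[a,b]$. It has at most $2n^3$ inequalities and can be written down in time polynomial in $n$. Moreover, $\kappa(\Gamma_n)\le6n$.*

*Proof.* We may assume $a<b$. By Lemma 2.3, the system is valid, and it suffices to show that it implies (1) for every rigid $w$.

If $d_0(w)=d_1(w)=0$, then (1) follows from the bounds. Otherwise, by Lemma 3.5, a positive multiple of $w$ agrees on $N$ with a candidate. By Lemma 3.3(ii) and (iv), it agrees with this candidate everywhere. By Lemma 3.3(i), the candidate is retained.

The two lists are found by descending the tree along the binary digits of $a$ and $b$, and each candidate is evaluated in polynomial time. Proposition 3.2 gives the remaining assertions. $\square$

## 4 Lower bounds

Let $\Gamma$ be any Gray code, and put $K:=\kappa(\Gamma)\ge1$. Suppose that $0<a<b<2^n-1$ and that $v_a,\dots,v_b$ are exactly the vertices of a $d$-dimensional face $F$. Put $s:=v_a$ and $s':=v_b$. Let $\Delta$ be the set of coordinates in which $s$ and $s'$ differ, and let $W$ be the set of the other free coordinates of $F$. Thus $d=|\Delta|+|W|$.

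### 4.1 The entering step

The code enters $F$ along an edge of the cube. This forces certain separating inequalities to be almost tight at $s$.

**Lemma 4.1** (Separation near the first vertex). *Let $y=v_t$ with $a<t\le b$. There are $c\in\mathbb Z^n$ with $\|c\|_\infty\le K$ and $\beta\in\mathbb Z$ such that*
$$c^\top v_i\le\beta<c^\top y\quad(a\le i<t),\qquad\beta\le c^\top s+K.$$
*Moreover, $|\Delta|\le K+1$.*

*Proof.* The vertex $v_{a-1}$ differs from $s$ in a coordinate that is constant on $F$. For $0<\varepsilon\le1$, the point $(1-\varepsilon)v_{a-1}+\varepsilon y$ is not in $P_\Gamma[a-1,t-1]$. Otherwise that coordinate would force weight $1-\varepsilon$ on $v_{a-1}$, and $y$ would lie in $P_\Gamma[a,t-1]$.

Take a description of $P_\Gamma[a-1,t-1]$ with coefficients bounded by $K$. One of its inequalities $c^\top x\le\beta$ is violated for arbitrarily small $\varepsilon$. It is violated by $y$ and tight at $v_{a-1}$, so $\beta=c^\top v_{a-1}\le c^\top s+K$.

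For later use, put $\gamma_j:=c^\top y-c^\top(y\oplus e^j)$. Then $\gamma_j\ge1$ whenever $y\oplus e^j$ is a vertex of $F$ that precedes $y$.

Now take $y=s'$ and $h\in\Delta$. All other vertices of $F$ precede $y$, so
$$K\ge c^\top(y\oplus e^h)-c^\top s=\gamma(\Delta\setminus\{h\})\ge|\Delta|-1.\qquad\square$$

Reversing the code gives the corresponding statement for $s'$ and the vertices after $y$.

### 4.2 Codes with knapsack prefixes

**Theorem 4.2** (Linear lower bound). *If every prefix of a Gray code $\Gamma$ on $\{0,1\}^n$ is a knapsack set, then $\kappa(\Gamma)\ge(n-5)/3$.*

*Proof.* Assume $n\ge3$. By Proposition 2.2, $\Gamma$ is a tree order. Let $F$ be the node formed by its second quarter, so that $d=n-2$.

Let $y\ne s$ be a vertex of $F$. Let $J$ be the set of coordinates $j$ such that $y_j\ne s_j$ and the descent from $F$ to $y$ takes the second child at the split on $j$. We claim that $|J|\le K+1$.

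Take $c$ and $\gamma$ from Lemma 4.1. For $j\in J$, the vertex $y\oplus e^j$ precedes $y$, so $\gamma_j\ge1$. The smallest node containing $s$ and $y$ splits on some $h\in J$. The vertex $x:=s\oplus\chi(J\setminus\{h\})$ lies in its first child, and therefore precedes $y$. Hence
$$K\ge c^\top x-c^\top s=\gamma(J\setminus\{h\})\ge|J|-1 .$$
By reversal, there are also at most $K+1$ coordinates $j$ such that $y_j\ne s'_j$ and the descent takes the first child at the split on $j$.

If $W\ne\emptyset$, take $y:=s\oplus\chi(W)$. Every $j\in W$ is of one of these two kinds, so $|W|\le2(K+1)$. In all cases, $n-2=|\Delta|+|W|\le3(K+1)$. $\square$

### 4.3 Codes that fill a face

For general codes we use the Steinitz lemma in the following form [9]. Vectors of norm at most $\rho$ in a normed plane that sum to zero can be ordered so that all partial sums have norm at most $2\rho$. We combine it with a count of lattice points, as Eisenbrand and Weismantel do in [5].

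**Theorem 4.3** (Filled faces). *Suppose that a subpath of a Gray code $\Gamma$ contains neither end of $\Gamma$ and consists of exactly the vertices of a $d$-dimensional face. Then $\kappa(\Gamma)\ge d^{1/3}/6$. In particular, this holds with $d=n-1$ if some coordinate changes exactly twice along $\Gamma$.*

*Proof.* We may assume $d\ge1$. If $W=\emptyset$, then $d\le K+1$ and we are done. Otherwise let $y=v_t:=s\oplus\chi(W)$. Take $c,\beta,\gamma$ from Lemma 4.1, and let $\gamma'$ be the corresponding vector for the reversed code.

Since $y$ is adjacent to $v_{t-1}$, we have $c^\top y\le\beta+K$. Therefore $0<\gamma(W)=c^\top y-c^\top s\le2K$. Likewise $0<\gamma'(W\cup\Delta)\le2K$. Together with $|\Delta|\le K+1$, this gives $|\gamma'(W)|\le K^2+3K$.

For nonempty $J\subseteq W$, the vertex $y\oplus\chi(J)$ of $F$ comes before or after $y$. Hence $\gamma(J)>0$ or $\gamma'(J)>0$. So in any ordering of the vectors $(\gamma_j,\gamma'_j)$, $j\in W$, the $|W|+1$ partial sums are distinct.

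Apply the Steinitz lemma, in the maximum norm and with $\rho=2K$, to these vectors minus their mean. In the resulting order, every partial sum of the original vectors lies within distance $4K$ of the segment from $0$ to $(\gamma(W),\gamma'(W))$. Counting lattice points gives
$$|W|+1\le(10K+1)(K^2+11K+1)\le143K^3 .$$
Thus $d\le|W|+K+1\le144K^3$. $\square$

## 5 Closing remarks

Among orders of $\{0,1\}^n$ with knapsack prefixes, requiring single-coordinate steps raises the best possible coefficient size from $1$ to $\Theta(n)$. The reflected code is exponentially far from this optimum. The code $\Gamma_n$ attains it up to a constant factor, and its prefixes and suffixes still have linear-size descriptions with coefficients $0,\pm1$. It is therefore a natural alternative in the Gray-interval formulations for forbidden vertices [6] proposed in [1].

The main open question is whether $\kappa(\Gamma)$ must grow with $n$ for every Gray code. By Theorem 4.3, in a family with bounded coefficients the faces filled by interior subpaths would have bounded dimension. It also remains to close the gap between the constants $1/3$ and $6$. Finally, we do not claim that the count $2n^3$ is best possible, and we do not know whether some Gray code has only $O(n)$ facets in every interval hull.
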